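# From Consensus to Universality in Predictive Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that retrains on opinions it has helped to shape forms a feedback loop with the social network of its users. Wu, Abebe and Mendler-Dünner proved that this loop converges and promotes consensus when predictions are perfect, and their simulations suggest that fitted models behave similarly. We study ordinary least squares with predictions clipped to the opinion range, and show that its behavior depends on the spectrum of one symmetric matrix determined by the population. If all eigenvalues are below one, retraining converges for every choice of features. If sufficiently many exceed one by a fixed margin in a network of bounded degree, the loop is *universal*. Through the choice of features alone, it can be made to follow any prescribed continuous vector field to any accuracy. With a constant number of features it simulates every Turing machine, so whether the population reaches a consensus is undecidable. The networks need not be designed for this purpose. The results apply to large planar networks with bounded, irregular degrees under strong platform influence, and to sparse random graphs under any positive platform influence. On rings of identical communities, a single critical susceptibility separates guaranteed convergence from universality.

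## 1 Introduction

Classical theories of opinion formation are built on averaging. Individuals move toward the views of their neighbors, and the long-run outcome can be computed by linear algebra (DeGroot, 1974; Friedkin and Johnsen, 1990). Digital platforms add a second process. They fit a model to expressed opinions, show content that reflects its predictions, and later retrain on the opinions that result.

Wu, Abebe and Mendler-Dünner (2026) call the combined process a *predictive loop*. They show that a platform that predicts past opinions perfectly has a unique equilibrium, which approaches consensus as platform influence grows. They also treat a platform that imputes missing opinions by their mean. In both cases the learner itself averages opinions. Real platforms fit parametric models. Wu et al. observe consensus in simulations with such models, and leave their analysis open.

This raises the question of how much we can say about the long-run effect of a platform if we know the network, the susceptibilities and the learning objective. We show that the answer changes abruptly at a spectral threshold. Below it, convergence is guaranteed. On large sparse networks above it, this information is compatible with any behavior.

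### 1.1 Our work

We keep the peer dynamics and the platform influence of Wu et al., and let the platform run clipped ordinary least squares (OLS) with an intercept on a fixed table of features. The platform observes every opinion without noise and solves each regression exactly. Let $A$ be the matrix that describes how expressed opinions respond to predictions, and let $S=(A+A^\top)/2$. When all eigenvalues of $S$ are below one, a short argument gives convergence for all features (Proposition 1). Our main results concern the other side.

- *Features can select any dynamics.* On every bounded-degree network for which $S$ has sufficiently many eigenvalues above $1+\delta$, any continuous vector field in dimension $m$ can be reproduced to any accuracy with $m+2$ features (Theorem 1). This holds on an open set of models, and in a population whose innate opinions are unanimous.
- *Consensus is undecidable.* Under the same spectral condition, a constant number of features makes the loop reach a consensus exactly when a given Turing machine halts (Theorem 2). The network and the features are fixed, and only the initial opinions vary.
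- *Ordinary networks satisfy the condition.* Eigenvalues above one arise from the friendship paradox. Their number is linear in the population size on irregular planar networks and on sparse Erdős–Rényi graphs. On rings of communities, the convergent and the universal regimes meet at one value of the platform susceptibility (Theorem 3).

The main difficulty is that the network is given. We cannot add edges, choose weights or alter any individual's update rule. Our central tool, Lemma 2, writes a prescribed nonlinear map exactly into the normal equations of a regression on such a network.

## 2 Preliminaries and related work

**The social network graph.** Individuals are the nodes of a connected simple graph on $[n]$, with degrees $\deg_i$. The influence matrix has entries $W_{ij}=1/\deg_i$ when $i$ and $j$ are adjacent, and zero otherwise.

### 2.1 Peer influence

Individual $i$ has peer susceptibility $\alpha_i\in(0,1)$, and $\Lambda_\alpha=\mathrm{diag}(\alpha_i)$. Running $K\ge1$ steps of the Friedkin–Johnsen dynamics multiplies the initial opinions by the row-stochastic matrix
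$$\Psi=\sum_{k=0}^{K-1}(\Lambda_\alpha W)^k(I-\Lambda_\alpha)+(\Lambda_\alpha W)^K. \tag{1}$$
For $K=\infty$ the last term is absent.

Other models of peer influence are known to be hard to analyze. Chazelle (2012) shows that averaging agents are Turing complete when they rewire a directed graph by suitably designed rules. Chistikov et al. (2020) prove that convergence of majority dynamics on directed graphs is PSPACE-complete. In our setting the graph is fixed and undirected, and peer influence is linear.

### 2.2 Performative prediction

Retraining converges when the data respond weakly to the deployed model (Perdomo et al., 2020). Hardt (2026) analyzes strong responses for which retraining is an affine recursion. With several learners, Mahrous and Di Pietro (2026) give a threshold in terms of a spectral radius, and Piliouras and Yu (2023) exhibit chaos.

The closest hardness result is due to Anagnostides et al. (2026). They prove that computing a stable point is PPAD-complete just beyond the contraction threshold, by encoding a damped copy of a hard problem in the population's response. We also slow down the system being simulated. Here, however, the response is prescribed by the network and has spectral radius at most one, and our conclusions concern the trajectories of retraining.

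### 2.3 Function approximation and universality

Alternating a stochastic matrix with a least-squares projection is known in reinforcement learning as fitted value iteration. Such methods can diverge when the training weights differ from the stationary distribution (Baird, 1995; Tsitsiklis and Van Roy, 1997). Definiteness of a symmetric part is the standard stability criterion for temporal-difference learning (see Overmars et al., 2025). The matrix $S$ comes from this literature. Our contribution is to determine what the loop can do when the criterion fails.

Universality results exist for competing species (Smale, 1976), recurrent networks (Siegelmann and Sontag, 1995; Bournez et al., 2026) and learning in games (Andrade et al., 2023). In each of them, the interactions are chosen by the construction. Our machine simulation uses two ideas from reversible computing: the history tape of Bennett (1973) and Fredkin's second-order update (see Toffoli and Margolus, 1990).

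**Mathematical conventions.** We rescale opinions from $[0,1]$ to $[-1,1]$. Write $s_+=\max(s,0)$. Let $\sigma(s)=\max(-1,\min(1,s))$ denote clipping, and let $\tau(s)=s-\sigma(s)$ denote the part that is cut off. These functions act on vectors entrywise. Unmarked norms are Euclidean, and $\mathrm{Var}(x)=\frac1n\sum_i(x_i-\bar x)^2$. A prime denotes the value in the next round. A *shallow network* is a function $z\mapsto\sum_j c_j(a_j^\top z+b_j)_+$ with finitely many terms and vector coefficients $c_j$. Every affine map has this form.

## 3 A model of least-squares prediction in the loop

Individual $i$ has an innate opinion $x_i^*$, a platform susceptibility $\beta_i\in(0,1]$ and a feature vector, which is row $i$ of a fixed matrix $\Phi\in\mathbb R^{n\times d}$. Let $P$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $\Phi$. Starting from opinions $x^{(0)}\in[-1,1]^n$, predictions and expressed opinions evolve as
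$$f^{(t)}=\sigma\big(Px^{(t-1)}\big),\qquad x^{(t)}=\Psi\big((I-\Lambda_\beta)x^*+\Lambda_\beta f^{(t)}\big). \tag{2}$$
We say that the population *reaches a consensus* if $\mathrm{Var}(x^{(t)})\to0$.

With $x^{(0)}=x^*$, this is Algorithm 1 of Wu et al., and $P=I$ is their perfect predictor. Clipped OLS is one of the learners in their simulations. There it is trained on part of the population to predict the rest, whereas here it is trained on and deployed to everyone.

### 3.1 Performative stability

A fixed point of (2) is called *performatively stable*. Define
$$A=\Psi\Lambda_\beta,\qquad S=\tfrac12(A+A^\top),$$
and let $\lambda_1$ be the largest eigenvalue of $S$.

To see why $S$ matters, take $x^*=0$, equal platform susceptibilities and a single centered feature $\phi$. As long as no prediction is clipped, each round multiplies the fitted slope by $\phi^\top S\phi/\phi^\top\phi$. This factor can exceed one even though $A$ only averages opinions.

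**Proposition 1 (Stability below the threshold).** If $\lambda_1<1$, then for all features and innate opinions the loop has a unique performatively stable point, and converges to it geometrically from every start. If the innate opinions are unanimous, this point is a consensus.

## 4 Predictive loops above the threshold

Fix a rational margin $\delta\in(0,1)$ and a degree bound $\Delta$. Let $V_\Delta$ be the set of individuals who have nobody of degree greater than $\Delta$ within distance $K$. We define
$$\nu=\text{the number of eigenvalues above }1+\delta\text{ of the principal submatrix of }S\text{ on }V_\Delta.$$
If the maximum degree is at most $\Delta$, this submatrix is $S$ itself. The number $\nu$ depends on the population and does not involve the features.

### 4.1 Any dynamics can occur

Write the fitted values as $c\mathbf 1+\Phi\theta$, with intercept $c$ and coefficients $\theta=(u,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$.

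**Theorem 1 (Universality).** Fix $\delta$, $\Delta$, a continuous map $h:[-1,1]^m\to\mathbb R^m$ and $\eta>0$. For every sufficiently small rational $\epsilon>0$ there is an $N$ with the following property.

Consider any population with $1\le K\le\infty$, susceptibilities $\alpha_i,\beta_i\le1-\delta$, innate opinions $x^*=0$, and $\nu\ge N$. Then there are $m+2$ features and a neighborhood $\mathcal U$ of $(0,1,1)$ such that, whenever $(c,u,w)\in\mathcal U$ and $z\in[-1,1]^m$, the next fitted model satisfies
$$(c',u',w')\in\mathcal U,\qquad \|z'-z-\epsilon h(z)\|\le\eta\epsilon.$$
The opinions expressed in each such round have variance at least $\nu/(Nn)$.

Thus the regression coefficients carry out Euler's method for $\dot z=h(z)$, up to an arbitrarily small error in the vector field, for as long as $z$ stays in the cube. The constant $N$ does not depend on $n$. When $\nu$ is proportional to $n$, the disagreement remains bounded away from zero as the population grows.

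For example, take $h(z)=(\frac14-\|z\|^2)z+(-z_2,z_1)$. For small $\eta$ and $\epsilon$, the annulus $\frac14\le\|z\|\le\frac34$ is invariant and $z$ moves by at least $\epsilon/8$ in each round. Opinions then oscillate forever, from an open set of initial models. A field with many sinks likewise produces many separate regions of permanent disagreement. Under perfect prediction, the same population would converge to its common innate opinion.

### 4.2 Consensus is undecidable

Approximation over a finite horizon is not enough to run an unbounded computation. When the parameters are rational, our construction is exact.

**Theorem 2 (Undecidability of consensus).** There is an absolute constant $d$ with the following property. For all $\delta$, $\Delta$, finite $K$ and integers $Q\ge1$, there is an $N$ such that the statement below holds.

Consider any population whose susceptibilities are multiples of $1/Q$, with $\alpha_i\le1-\delta$, $x^*=0$ and $\nu\ge N$. Then there are $d$ rational features, and a computable map from Turing machines to rational initial opinions $x^{(0)}$, such that:

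- if the machine halts, then $x^{(t)}\to0$;
- if it does not halt, then $x^{(t)}$ does not converge, and $\mathrm{Var}(x^{(t)})\ge\nu/(Nn)$ for all $t$.

If all $\beta_i=1$, the same holds with $x^*=x^{(0)}$.

On one fixed network with one fixed feature table, no algorithm can therefore decide whether retraining converges or whether a consensus is reached. Among the inputs that do reach a consensus, the time needed for the variance to fall below $\nu/(Nn)$ has no computable bound, since such a bound would decide halting.

The last sentence of the theorem covers maximal platform influence with the initialization of Wu et al. In that setting, perfect prediction reaches a consensus from all innate opinions at a geometric rate.

### 4.3 How features program a network

Both proofs divide the individuals into two roles. Well-separated pairs of individuals supply the nonlinearity. When the prediction for one member of a pair is clipped, the other member is affected, and the regression records this along the other member's feature vector. A few pairs together implement one unit of a shallow network.

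On their own, the pairs would lose their signal to the surrounding network. We compensate with features drawn from the eigenspaces of $S$ above $1+\delta$. A subspace of large dimension always contains vectors that are spread over many individuals, so these features can carry a large weight in the regression without ever being clipped. We then balance gain and loss exactly.

The resulting coefficient map is close to the identity. For Theorem 2 we therefore also construct an exact simulation of a universal machine in arbitrarily small steps (Lemma 3).

## 5 Networks above the threshold

In this section $\alpha_i\equiv\alpha$, $\beta_i\equiv\beta$ and $K$ is finite. Then $\lambda_1=\beta\lambda_*$, where $\lambda_*$ is the largest eigenvalue of $(\Psi+\Psi^\top)/2$.

**Proposition 2 (The friendship paradox creates gain).** The vector $\phi_i=1+\deg_i$ satisfies
$$\phi^\top(\Psi-I)\phi=\sum_{i,j}\Psi_{ij}(\deg_j-\deg_i)=\frac12\sum_{i,j}\Psi_{ij}\frac{(\deg_i-\deg_j)^2}{\deg_j}. \tag{3}$$
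Moreover, $\lambda_*=1$ on regular networks and $\lambda_*>1$ on all others.

The middle expression measures how much better connected an individual's sources of influence are than the individual. Its positivity is a form of the friendship paradox (Feld, 1991). When this surplus occurs in many separate parts of a network, $\nu$ is large.

A *ring of communities* consists of at least three copies of a fixed finite graph, arranged in a cycle, with the same pattern of edges from each copy to the next. As throughout, we assume that the resulting graph is connected.

**Theorem 3 (Universal networks).** Fix $\alpha\in(0,1)$ and a finite $K$. In each of the following cases there are $\delta,\Delta,c>0$ such that $\nu\ge cn$ for all large $n$.

1. *Rings.* The network is an irregular ring of communities, and $\beta>\beta_c:=1/\lambda_*$. The value $\beta_c<1$ does not depend on the length of the ring.
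2. *Planar networks.* The network is planar with maximum degree at most $\Delta_0$, at least $\gamma n$ of its edges join individuals of different degrees, and $\beta\ge\beta_0$. Here $\beta_0<1$ depends only on $\alpha$, $\Delta_0$ and $\gamma>0$.
3. *Sparse random graphs.* The network is the giant component of an Erdős–Rényi graph with fixed average degree greater than one, and $\beta>0$ is arbitrary. In this case the bound holds with probability tending to one.

Decreasing $\delta$ cannot decrease $\nu$. In all three cases, Theorem 1 therefore applies when $\beta<1$, and Theorem 2 applies when $\alpha$ and $\beta$ are rational. On long rings the transition is sharp. For every $\beta<\beta_c$ all least-squares platforms converge, and for every $\beta\in(\beta_c,1)$ the loop is universal.

## 6 Discussion

Peer averaging converges without a platform, and least-squares retraining converges when users do not influence each other and all $\beta_i<1$. Together, on common families of networks, they can perform arbitrary computation. A guarantee that a learning platform homogenizes opinions must therefore restrict either the population or the features. For the same reason, verifying that a platform minimizes its prediction error does not limit its long-run influence, since the choice of features can determine the dynamics.

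Our results have limits. The features are constructed from knowledge of the network, so they do not contradict the consensus that Wu et al. observe with profile features. The constant $N$ is large, and we do not classify networks with only a few eigenvalues above one. Theorem 2 relies on exact arithmetic, whereas the behavior in Theorem 1 holds on an open set of models. It remains open whether features learned from network data tend to align with the amplifying directions of $S$.

## A Proofs

The matrix $A$ is nonnegative, its row sums are at most $\max_i\beta_i$, and $A_{ij}=0$ when $i$ and $j$ are at distance greater than $K$. The identity $\deg_j(W^k)_{ji}=\deg_i(W^k)_{ij}$ gives
$$\sum_j(W^k)_{ji}\le\deg_i. \tag{4}$$

### A.1 Auxiliary results

Call a population *$(K,Q)$-rational* if $K$ is finite, all susceptibilities are multiples of $1/Q$, and all $\alpha_i\le1-\delta$. A *site* is an ordered pair $(i,j)$ of distinct members of $V_\Delta$. Its *type* consists of the sums of columns $i$ and $j$ of $A$, together with
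$$a_{11}=A_{ii},\qquad a_{12}=A_{ij},\qquad a_{21}=A_{ji},\qquad a_{22}=A_{jj}.$$

**Lemma 1 (Many identical sites).** There are a rational $\delta_1=\delta_1(\delta,\Delta)\in(0,\delta]$ and a constant $c_1=c_1(\delta,\Delta,K,Q)>0$ such that every $(K,Q)$-rational population contains at least $c_1\nu$ sites of one type, at mutual distance greater than $K$, with $a_{21}-a_{12}\ge\delta_1$.

*Proof.* Let $H$ be the set of $i\in V_\Delta$ with $\sum_{j\in V_\Delta}A_{ji}>1+2\delta$. The submatrix of $S$ on $V_\Delta\setminus H$ is nonnegative with row sums at most $1+\delta$, so it has no eigenvalue above $1+\delta$. By interlacing, $|H|\ge\nu$.

For $i\in H$ we have $\sum_{j\in V_\Delta}(A_{ji}-A_{ij})>2\delta$. Entrywise, $A\le\sum_{k\ge0}(1-\delta)^kW^k$. By (4), there is an $r=r(\delta,\Delta)$ such that individuals farther than $r$ from $i$ contribute at most $\delta$ to the sum. Hence some $j\in V_\Delta$ within distance $\min(r,K)$ of $i$ has
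$$A_{ji}-A_{ij}\ge\delta_1:=\delta(\Delta+1)^{-r}.$$
Choose one such site for each $i\in H$.

A ball of radius $K$ around a member of $V_\Delta$ has at most $(\Delta+1)^K$ nodes. Each individual thus belongs to at most that many chosen sites, and each site is within distance $K$ of at most $2(\Delta+1)^{2K}$ chosen sites. Greedy selection retains a constant fraction of the sites at mutual distance greater than $K$. A type is determined by the two balls of radius $K$, with their degrees and susceptibilities. The number of types is therefore bounded in terms of $\Delta,K,Q$, and we keep the most frequent one. ∎

Let $\Omega=[-2,2]^d$, and write $u=\theta_1$. A *program of size $M$* is a map
$$F(\theta)=L\theta+\sum_jU_j\,\tau(v_j^\top\theta)$$
with rational data that satisfies three conditions:

- the dimension $d$, the number of terms, and the absolute values of all entries of $L$ and the $U_j$ are at most $M$;
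- every $U_j$ has first coordinate zero;
- every $v_j$ satisfies $\|v_j-e_1\|_1\le\delta_1/8$.

**Lemma 2 (Exact realization).** For every $M$ there are $\epsilon_0\in(0,\frac14]$ and an integer $T\ge1$, depending only on $M,\delta,\Delta$, with the following property. For every rational $\epsilon\in(0,\epsilon_0]$ and all $K,Q$, there is an $N$ such that the statement below holds.

Take a $(K,Q)$-rational population with $\nu\ge N$ and a program $F$ of size $M$. Put $k=\lfloor\nu/N\rfloor$ and $D=\mathrm{diag}(T,1,\dots,1)$. Then there are rational features $\Phi$, vanishing outside $V_\Delta$, and a $\frac12$-Lipschitz function $\rho$ with $\rho(0)=\rho(1)=0$, such that
$$\mathbf 1^\top\Phi=0,\qquad\Phi^\top\Phi=2k\epsilon^{-1}D, \tag{5}$$
$$PA\,\sigma(\Phi\theta)=\Phi\big(\theta+\epsilon F(\theta)+\epsilon\rho(u)e_1\big)\qquad\text{for all }\theta\in\Omega. \tag{6}$$

*Proof.* In this proof, "bounded" and $O(\cdot)$ refer to constants that depend only on $M,\delta,\Delta$. We start from
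$$\Phi^\top A\,\sigma(\Phi\theta)=\Phi^\top\Phi\,\theta+\Phi^\top(A-I)\Phi\,\theta-\Phi^\top A\,\tau(\Phi\theta). \tag{7}$$
We call $\Phi^\top\Phi$ the Gram matrix, $\Phi^\top(A-I)\Phi$ the linear part, and $\Phi^\top A\tau(\Phi\theta)$ the clipping term.

Use the sites of Lemma 1. No entry of $A$ connects different sites, so their contributions add. A site whose members have feature vectors $(v,b)$ contributes
$$\begin{aligned}
\text{Gram matrix:}\quad&vv^\top+bb^\top,\\
\text{linear part:}\quad&(a_{11}-1)vv^\top+a_{12}vb^\top+a_{21}bv^\top+(a_{22}-1)bb^\top,\\
\text{clipping term:}\quad&(a_{11}v+a_{21}b)\,\tau(v^\top\theta)+(a_{12}v+a_{22}b)\,\tau(b^\top\theta).
\end{aligned}$$
Call a feature vector *small* if its $\ell_1$ norm is at most $\frac12$. Small vectors are never clipped on $\Omega$. We build a list of pairs $(v,b)$, which will be placed on the network $2k$ times.

*Step 1: the clipping term.* Put $R=2a_{11}/a_{21}\le2/\delta_1$ and $C=\lceil4M^2/\delta_1\rceil$. For each term $U\tau(v^\top\theta)$ of $F$, list $C$ copies of each of the pairs
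$$(v,b),\qquad(v,-Re_1),\qquad(Re_1,\hat b),$$
where
$$b=-\frac{U/C+2a_{11}(v-e_1)}{a_{21}},\qquad\hat b=\frac{a_{12}}{a_{21}}(v-e_1).$$
Both $b$ and $\hat b$ are small. The clipping terms of the three pairs sum to
$$-\frac UC\,\tau(v^\top\theta)+\big((a_{11}+a_{22})R-a_{12}\big)\,\tau(Ru)\,e_1.$$
The whole list therefore has clipping term $-\sum_jU_j\tau(v_j^\top\theta)+c_0\tau(Ru)e_1$, with $c_0$ bounded.

Let $T$ be an integer larger than our uniform bound on $2|c_0|R$, and put
$$\rho(u)=\frac{c_0}{T}\big(\tau(R)u-\tau(Ru)\big).$$
This function is $\frac12$-Lipschitz and vanishes at $0$ and $1$. From now on we add only small vectors. Our targets are
$$\text{linear part}=DL+c_0\tau(R)e_1e_1^\top,\qquad\text{Gram matrix}=\epsilon^{-1}D. \tag{8}$$

*Step 2: the antisymmetric part.* For rational $|t|\le\frac12$, the pair $(e_i/2,te_l)$ contributes
$$\tfrac t4(a_{21}-a_{12})(e_le_i^\top-e_ie_l^\top)$$
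to the antisymmetric component of the linear part. Since $a_{21}-a_{12}\ge\delta_1$, boundedly many such pairs match this component to its target. Both remaining discrepancies from (8) are then symmetric, and their off-diagonal entries are bounded.

*Step 3: the off-diagonal entries.* For a vector $a$, the pair $(t\xi a,ta)$ contributes $t^2(1+\xi^2)aa^\top$ to the Gram matrix. It contributes $q(\xi)$ times this matrix to the linear part, where
$$q(\xi)=a_{22}-1+\frac{(a_{11}-a_{22})\xi^2+(a_{12}+a_{21})\xi}{1+\xi^2}.$$
Put $q_1=q(-\delta_1/2)$ and $q_2=q(0)$. From $a_{21}+a_{22}\le1$ and $a_{21}\ge\delta_1$ we get
$$q_2\le-\delta_1,\qquad q_2-q_1\ge\delta_1^2/8.$$
By Lagrange's theorem, every rational in $[0,\frac1{16}]$ is a sum of four rational squares $t^2$, necessarily with $|t|\le\frac14$. This gives the following operation.

> $(*)$ For rational $s\ge0$, rational $a$ with $\|a\|_1\le2$, and $j\in\{1,2\}$, we can add $q_js\,aa^\top$ to the linear part and $s\,aa^\top$ to the Gram matrix, using $O(1+s)$ pairs of small vectors.

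For $i<l$, write the two discrepancies in entry $(i,l)$ as $s_1(q_1,1)+s_2(q_2,1)$, with bounded rational $s_1,s_2$. For $j=1,2$, apply $(*)$ with $s=|s_j|$ and $a=e_i+\mathrm{sign}(s_j)e_l$. This corrects entries $(i,l)$ and $(l,i)$, and otherwise changes only the diagonal.

What remains to be added is $\mathrm{diag}(h_l)$ in the linear part and $\mathrm{diag}(g_l)$ in the Gram matrix, where $h_l=O(1)$ and $g_l=D_{ll}/\epsilon+O(1)$. Choose $\epsilon_0$ so that $|h_l|<\delta_1g_l$ for all $l$.

*Step 4: amplifying vectors.* Step 5 will use $O(1/\epsilon)$ more pairs. The final list thus has length at most some $N_0=N_0(M,\delta,\Delta,\epsilon)$. Reserve $2kN_0$ sites, which Lemma 1 permits when $N$ is large.

There is a $\nu$-dimensional space $E$ of vectors supported on $V_\Delta$ on which $\phi^\top A\phi>(1+\delta)\|\phi\|^2$ for $\phi\ne0$. This is an open condition on $E$, so we may take $E$ to be rational. We choose $\phi_1,\dots,\phi_d\in E$ in turn, subject to the linear constraints
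$$\begin{aligned}
&(\phi_l)_i=(A\phi_l)_i=(A^\top\phi_l)_i=0&&\text{for every reserved individual }i,\\
&\mathbf 1^\top\phi_l=\mathbf 1^\top A\phi_l=0,\\
&\phi_j^\top\phi_l=\phi_j^\top A\phi_l=\phi_l^\top A\phi_j=0&&\text{for }j<l.
\end{aligned}\tag{9}$$
They define a rational subspace $E_l$ of dimension at least $\nu-12kN_0-2-3d$. Since $\nu\ge kN$, this is at least $8kd^2g_l$ when $N$ is large.

Let $\phi_l$ be a vertex of the polytope $E_l\cap[-1,1]^n$. It is rational, and at least $\dim E_l$ of its coordinates equal $\pm1$. Hence
$$\|\phi_l\|_\infty\le1,\qquad\|\phi_l\|^2\ge8kd^2g_l. \tag{10}$$

*Step 5: the diagonal entries.* Fix $l$ and put $q_0=\phi_l^\top A\phi_l/\|\phi_l\|^2-1>\delta$. As $s$ increases from $0$ to $g_l$, the ratio $(h_l-q_0s)/(g_l-s)$ moves continuously from $h_l/g_l>q_2$ to $-\infty$. It therefore lies in $(q_1,q_2)$ on an open interval of values of $s$. Choose a rational $t_l>0$ for which $s=t_l^2\|\phi_l\|^2/(2k)$ lies in this interval. By (10), $t_l\le1/(2d)$. Moreover,
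$$(h_l,g_l)=s(q_0,1)+s_1(q_1,1)+s_2(q_2,1)$$
with rational $s_1,s_2\in(0,g_l)$. Add the last two terms to the list by $(*)$, with $a=e_l$.

*Step 6: assembly.* On the reserved sites, place $k$ copies of the list and $k$ copies of its negative. Give everyone else zero features, and then add $t_l\phi_l$ to column $l$ for each $l$. This defines $\Phi$.

All feature vectors outside the reserved sites are small. By (9), the vectors $\phi_l$ have no cross terms with the sites or with each other in (7). Negating a pair leaves its three contributions unchanged. The linear part and the Gram matrix therefore equal $2k$ times the targets (8), and the clipping term is $2k$ times that of Step 1. Since $DU_j=U_j$, equation (7) becomes
$$\Phi^\top A\,\sigma(\Phi\theta)=2k\epsilon^{-1}D\,\big(\theta+\epsilon F(\theta)+\epsilon\rho(u)e_1\big).$$

Finally, $\mathbf 1^\top\Phi=0$ and $\mathbf 1^\top A\sigma(\Phi\theta)=0$. Indeed, opposite copies cancel because $\sigma$ is odd and the sites have the same column sums, and the $\phi_l$ contribute zero by (9). The fitted intercept is therefore zero, and the normal equations give (6). ∎

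We record two consequences. First, if $Px=c\mathbf 1+\Phi\theta$ with $u\ge\frac12$, then (5) gives
$$n\,\mathrm{Var}(x)\ge\|\Phi\theta\|^2\ge2k\ge\nu/N. \tag{11}$$

Second, programs contain shallow networks on the hyperplane $u=1$. For a rational linear form $s=s(\theta)$ and a rational $\mu\in(0,\frac14]$, write
$$\langle s\rangle=\mu^{-1}\tau(u+\mu s).$$
If $\mu$ is small relative to the coefficients of $s$, this is an admissible term of a program and $|\mu s|\le\frac14$ on $\Omega$. It is nondecreasing and 1-Lipschitz in the value of $s$, and on $\Omega$,
$$\langle s\rangle=s_+\ \text{ if }u=1,\qquad\langle s\rangle=0\ \text{ if }|u|\le\tfrac12. \tag{12}$$

The step size in Lemma 2 must be small relative to the size of the program. We therefore need a simulation whose size does not grow as its step size shrinks.

**Lemma 3 (Computation in arbitrarily small steps).** There are absolute constants $m$ and $B$ such that the following holds for every $\epsilon=1/J$ with integer $J\ge2$. There are a rational shallow network $h:\mathbb R^m\to\mathbb R^m$, with at most $B$ terms and all coefficients bounded by $B$, and a computable map from Turing machines to rational starting points. From each of these points, the orbit of $z'=z+\epsilon h(z)$ stays in $[-B,B]^m$ and does not converge. Its first coordinate is positive at some time if and only if the machine halts.

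*Proof.* *The machine.* By Minsky (1967), there are a fixed two-counter machine and a computable map from Turing machines to initial counter values that preserves halting and non-halting. Each of its instructions $1,\dots,I$ increments a counter, decrements a counter known to be positive, or branches on whether a counter is zero. The one exception is the halting instruction, which we let repeat forever.

Suppose that at step $s$ the instruction is $\ell_s$ and the counters are $n_1,n_2$. Encode this as
$$X_s=(\chi,\xi_1,\xi_2,\pi_s)\in[0,1]^{I+3},\qquad\chi=e_{\ell_s},\quad\xi_i=2^{-n_i}.$$
The last coordinate stores the history: $\pi_0=0$ and $\pi_{s+1}=(2\ell_s+\pi_s)/(2I+1)$.

For $g\notin(-1,0)$ and $\xi\in[0,1]$, we have
$$(g+\xi)_+-g_+=\xi\cdot\mathbb 1[g\ge0]. \tag{13}$$
We apply this with $\xi\in\{1,\xi_1,\xi_2\}$ and three kinds of affine function $g$, none of which takes a value in $(-1,0)$:

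- $g=\chi_\ell-1$ tests whether $\ell_s=\ell$;
- $g=2(\chi_\ell+\xi_i-2)$ tests whether $\ell_s=\ell$ and $n_i=0$;
- for $s\ge1$, $g=(2I+1)\pi_s-2\ell$ tests whether $\ell_{s-1}\ge\ell$.

Counter operations halve or double $\xi_i$. The first two kinds therefore express $X_{s+1}$ as a shallow network in $X_s$. Differences of the third kind give $\xi\cdot\mathbb 1[\ell_{s-1}=\ell]$. These recover the previous instruction, undo its effect on the counters, and yield $\pi_{s-1}=(2I+1)\pi_s-2\ell_{s-1}$. Hence one fixed rational shallow network satisfies
$$X_{s+1}-X_{s-1}=\sum_jc_j(a_j^\top X_s+b_j)_+\qquad(s\ge1) \tag{14}$$
on every run. After rescaling its terms, we may assume that $|a_j^\top X+b_j|\le1$ on the unit cube.

*The clock.* Put $\gamma=1/(2J-1)\le\epsilon$ and $\psi(s)=\mathrm{sign}(s)\min(\gamma,(|s|-1)_+)$. Starting from $(p,q,r)=(1,-1,0)$, iterate
$$p'=p-\epsilon\big(\sigma(q)+\psi(p)\big),\qquad q'=q+\epsilon\big(\sigma(p)-\psi(q)\big),\qquad r'=r+\epsilon\tau(q).$$
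We claim that for $1\le t\le2J$,
$$q_t=-1+\epsilon t,\qquad p_t-1=\epsilon t-\tfrac12\epsilon^2t(t-1)-\epsilon\gamma(t-1).$$
The last expression is concave in $t$. It equals $\epsilon\ge\gamma$ at $t=1$, equals $\epsilon(1-\epsilon+\gamma)\ge\gamma$ at $t=2J-1$, and vanishes at $t=2J$. It is thus at least $\gamma$ for $1\le t<2J$. At these times the formulas give $\sigma(p_t)=1$, $\psi(p_t)=\gamma$, $\sigma(q_t)=q_t$ and $\psi(q_t)=0$, and the claim follows by induction.

After $2J$ steps, $(p,q)=(1,1)$ is the image of the starting point under the rotation $(p,q)\mapsto(-q,p)$. The update commutes with this rotation. Hence $q_{t+2J}=p_t$ and $q_{t+4J}=-q_t$, the period is $8J$, and $|p|,|q|\le3$.

It follows that $r$ also has period $8J$. It equals $0$ at times $0,\dots,2J+1$, and it equals its maximum $\bar r\le4$ at times $4J,\dots,6J+1$. Between these two windows it moves monotonically, by at least $\zeta:=\epsilon\gamma$ per step. Each window consists of $2J+2$ times.

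*The registers.* Start from $(Y,Z)=\zeta(X_0,X_1)$ and iterate
$$\begin{aligned}
Y'&=Y+\frac1{2J+2}\sum_jc_j\big(a_j^\top Z+\zeta b_j-r\big)_+,\\
Z'&=Z+\frac1{2J+2}\sum_jc_j\big(a_j^\top Y+\zeta b_j-(\bar r-r)\big)_+.
\end{aligned}$$
While both registers lie in $[0,\zeta]^{I+3}$, the register $Y$ can move only when $r=0$, and $Z$ only when $r=\bar r$. By (14), in the first window $Y$ moves along a straight segment from $\zeta X_0$ to $\zeta X_2$. In the second window $Z$ moves in the same way from $\zeta X_1$ to $\zeta X_3$. Both segments lie in the cube. By induction, $(Y,Z)=\zeta(X_{2s},X_{2s+1})$ after $s$ periods.

Let $z$ collect $Y,Z,p,q,r$, with the coordinate of $Y$ that belongs to the halting instruction listed first. The functions $\sigma,\tau,\psi$ are shallow networks of bounded size, and $1/(2J+2)\le\epsilon$. The update therefore has the form $z+\epsilon h(z)$, with bounds on $h$ that do not depend on $J$. The clock prevents convergence. ∎

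### A.2 Proof of Proposition 1

The fitted values evolve by the map $g\mapsto P\big(\Psi(I-\Lambda_\beta)x^*+A\sigma(g)\big)$. Take two inputs. Let $b$ be the entrywise absolute value of their difference, and let $a$ be the same for the two outputs. Since $P$ is an orthogonal projection, $A$ is nonnegative and $\sigma$ is 1-Lipschitz, we have $\|a\|^2\le a^\top Ab$.

The matrix $S$ is nonnegative and irreducible, so $Sp=\lambda_1p$ for a positive vector $p$. Put $\omega_i=(A^\top p)_i/(2p_i)$. Then $(Ap)_i/(2p_i)=\lambda_1-\omega_i$, and $0\le\omega_i\le\lambda_1$. The inequality $2a_ib_j\le a_i^2p_j/p_i+b_j^2p_i/p_j$ gives
$$\|a\|^2\le\sum_i(\lambda_1-\omega_i)a_i^2+\sum_i\omega_ib_i^2.$$
Consequently,
$$\sum_i(1-\lambda_1+\omega_i)a_i^2\le\sum_i\omega_ib_i^2\le\lambda_1\sum_i(1-\lambda_1+\omega_i)b_i^2.$$
The map is thus a contraction with factor $\sqrt{\lambda_1}$ in a weighted norm. If $x^*=c\mathbf 1$, then $c\mathbf 1$ is its fixed point. ∎

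### A.3 Proof of Theorem 1

We apply Lemma 2, with margin $\delta/2$, to a rational approximation of the population.

*The program.* Shallow networks are uniformly dense in the continuous functions on a cube (Leshno et al., 1993). Choose a rational one, $h_0(z)=\sum_jc_j(a_j^\top z+b_j)_+$, within $\eta/2$ of $h$. For small rational $\mu$, define
$$g(u)=\frac{1-2\mu}{\mu}\,\tau\Big(\frac u{1-2\mu}\Big)-\frac{1-\mu}{\mu}\,\tau\Big(\frac u{1-\mu}\Big),$$
$$F(u,w,z)=\Big(w-u,\ \ g(u)-w,\ \ \sum_jc_j\langle a_j^\top z+b_ju\rangle\Big).$$
This is a program, and $g(u)=1$ for $u\ge1-\mu$. It determines the constants $T$ and $\epsilon_0$ of Lemma 2, which do not depend on $K$ or $Q$. Fix a rational $\epsilon\le\epsilon_0$.

*The approximation.* Let $\zeta\in(0,\delta/2]$, to be chosen below. Replace $K$ by $\min(K,K_1)$, and round all susceptibilities up to multiples of $1/Q$, where $Q\ge2/\delta$. Call the resulting response matrix $\tilde A$.

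In the expansion (1), rounding changes the term of order $j<K_1$ of $A$ by at most $(j+2)W^j/Q$ entrywise. In either matrix, each term of order $j\ge K_1$ is at most $(1-\delta/2)^jW^j$. Hence $|A-\tilde A|\le\sum_j\zeta_jW^j$, where $\sum_j\zeta_j$ is arbitrarily small if first $K_1$ and then $Q$ are large. By (4) and the Schur test, we can choose $K_1$ and $Q$, depending only on $\zeta,\delta,\Delta$, so that
$$\|(A-\tilde A)f\|\le\zeta\|f\|$$
for all $f$ supported on individuals of degree at most $\Delta$.

The approximating population then has at least $\nu$ eigenvalues above $1+\delta/2$. For large $N$, Lemma 2 provides features $\Phi$ that satisfy (5) and (6) with $\tilde A$ in place of $A$.

*The error.* Deploy the model $c\mathbf 1+\Phi\theta$, with $\theta\in\Omega$, in the true population. The expressed opinions are
$$A\sigma(c\mathbf 1+\Phi\theta)=\tilde A\sigma(\Phi\theta)+e,\qquad\|e\|\le(1-\delta)\sqrt n\,|c|+\zeta\|\Phi\theta\|,$$
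because the row sums of $A$ are at most $1-\delta$. Put $\hat c=|c|\sqrt{n\epsilon/(2k)}$ and $\omega=2\zeta\sqrt{T+m+2}/\delta$. Applying $P$ and using (5) and (6), we find that both $\hat c'$ and
$$\|\theta'-\theta-\epsilon F(\theta)-\epsilon\rho(u)e_1\|$$
are at most $(1-\delta)\hat c+\delta\omega$.

Define
$$\mathcal U=\{\hat c\le\omega,\ \ |w-1|\le\omega/\epsilon,\ \ |u-1|\le4\omega/\epsilon\},$$
and take $\zeta$ small enough that $4\omega/\epsilon\le\mu$. For $(c,u,w)\in\mathcal U$ and $z\in[-1,1]^m$, we obtain $\hat c'\le\omega$ and
$$|w'-1|\le(1-\epsilon)|w-1|+\omega,\qquad|u'-1|\le(1-\tfrac\epsilon2)|u-1|+\epsilon|w-1|+\omega.$$
Hence $(c',u',w')\in\mathcal U$.

By (12), the last block of $F$ equals $h_0(z)$ at $u=1$. Therefore
$$\|z'-z-\epsilon h_0(z)\|\le(1+4\,\mathrm{Lip}(F))\,\omega,$$
which is at most $\eta\epsilon/2$ for small $\zeta$. The variance bound follows from (11), since $u'\ge\frac12$. ∎

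### A.4 Proof of Theorem 2

*The program.* Take $h$ from Lemma 3 and write $z+h(z)=\sum_jc_j(a_j^\top z+b_j)_+$. Choose an integer $B_1$ that bounds every $|a_j^\top z+b_j|$ on $[-B,B]^m$. Choose a rational $\kappa>0$ with $\kappa B\le1$ and $\kappa B_1\sum_j\|c_j\|_\infty\le1$. Both constants can be taken independent of $J$. For $\theta=(u,w,y)$, define
$$H(\theta)=\sum_jc_j\Big(\big\langle a_j^\top y+\kappa b_ju\big\rangle-\big\langle a_j^\top y+\kappa(b_j-B_1)u\big\rangle\Big),$$
$$F(\theta)=\Big(w-u,\ \ \langle u\rangle-\langle y_1/2\rangle-w,\ \ H(\theta)-y\Big).$$
For small $\mu$, this is a program in dimension $d=m+2$ whose size is bounded independently of $J$. We may therefore fix $J$ with $\epsilon=1/J\le\epsilon_0$ and apply Lemma 2.

Given a Turing machine, let $z_0$ be its starting point from Lemma 3. Put $\theta_0=(1,1,\kappa z_0)$ and $x^{(0)}=A\sigma(\Phi\theta_0)$, which is a rational point of $[-1,1]^n$. As long as the coefficients remain in $\Omega$, equation (6) gives $x^{(t)}=A\sigma(\Phi\theta_t)$ and $Px^{(t)}=\Phi\theta_{t+1}$, where
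$$\theta_{t+1}=\theta_t+\epsilon F(\theta_t)+\epsilon\rho(u_t)e_1.$$

*An invariant box.* On $[0,1]^2\times[-1,1]^m\subset\Omega$ we have
$$\|H\|_\infty\le1,\qquad|\rho(u)|\le\tfrac12\min(u,1-u),\qquad0\le\langle y_1/2\rangle\le\langle u\rangle\le(2u-1)_+. \tag{15}$$
The first bound holds because $\langle\cdot\rangle$ is 1-Lipschitz, and the second follows from the properties of $\rho$. For the third, both brackets vanish when $u\le\frac12$. Otherwise $y_1/2\le u$, and $\langle s\rangle=(s-(1-u)/\mu)_+$ with $\mu\le1$.

By (15), the updates of $w$ and $y$ are convex combinations of points in their ranges. Also $u'\ge(1-\frac32\epsilon)u$ and $1-u'\ge(1-\frac32\epsilon)(1-u)$. The box is therefore invariant, and the recursion holds for all $t$.

*The machine does not halt.* Suppose that $u=w=1$ and $y=\kappa z$, with $z\in[-B,B]^m$ and $z_1\le0$. By (12), $u'=w'=1$ and $y'=\kappa(z+\epsilon h(z))$. The loop thus follows the orbit of Lemma 3 exactly, until the first coordinate of that orbit becomes positive.

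If the machine does not halt, this never happens. Then $\theta_t$ does not converge, and neither does $x^{(t)}$, of which $\theta_{t+1}$ is a linear function. The variance bound is (11).

*The machine halts.* At the first time when $y_1>0$, we get $u'=1$ and $w'<1$. At all times, (15) gives
$$(u'+w')-(u+w)\le\epsilon\big((2u-1)_+-u+\rho(u)\big)\le-\tfrac\epsilon2\min(u,1-u).$$
So $u_t+w_t$ decreases to a limit below $2$, and $\min(u_t,1-u_t)\to0$. Since $|u_{t+1}-u_t|\le\frac54\epsilon<\frac12$, the sequence $u_t$ converges to $0$ or to $1$. In either case,
$$w_t-u_t=(u_{t+1}-u_t)/\epsilon-\rho(u_t)\to0.$$
The limit $1$ would force $u_t+w_t\to2$. Hence $u_t,w_t\to0$.

By (12), $H(\theta_t)=0$ for all large $t$, so $y_t\to0$. It follows that $\theta_t\to0$ and $x^{(t)}\to0$.

Finally, if all $\beta_i=1$, then $x^*$ does not appear in (2), and we may set $x^*=x^{(0)}$. ∎

### A.5 Proof of Proposition 2

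The matrix $\Psi$ is a polynomial in $W$, so $c_{ij}=\deg_i\Psi_{ij}$ is symmetric. Thus $\Psi-I$ annihilates $\mathbf 1$ on the right and the degree vector on the left, which gives the first equality in (3). Symmetrizing gives the second:
$$\sum_{i,j}c_{ij}\Big(\frac{\deg_j}{\deg_i}-1\Big)=\frac12\sum_{i,j}c_{ij}\frac{(\deg_i-\deg_j)^2}{\deg_i\deg_j}.$$
On every edge, $c_{ij}\ge\alpha(1-\alpha)$. A connected irregular graph has an edge whose endpoints have different degrees, so (3) is positive and $\lambda_*>1$. On a regular graph, $\Psi$ is symmetric and stochastic, so $\lambda_*=1$. ∎

### A.6 Proof of Theorem 3

By the min–max principle, it suffices to find linearly many vectors $\phi$ supported in $V_\Delta$, with supports at mutual distance greater than $K$, such that each satisfies $\phi^\top S\phi>(1+\delta)\|\phi\|^2$.

*Rings.* The positive top eigenvector $p$ of $S$ is unique up to scale, so it is invariant under rotations of the ring. On invariant vectors, $S$ acts by a matrix that does not depend on the length of the ring. Hence $\lambda_*$ does not depend on it either, and $\lambda_*>1$ by Proposition 2.

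Let $\phi$ be the restriction of $p$ to $r$ consecutive communities. Then $S\phi\ge0$, and $S\phi=\lambda_1p$ on all but the first $K$ and the last $K$ of these communities. Therefore
$$\phi^\top S\phi\ge\beta\lambda_*(1-2K/r)\|\phi\|^2.$$
If $\beta>\beta_c$, fix $r$ so that this factor exceeds one. The ring contains linearly many such blocks, separated from each other by $K$ communities.

*Planar networks.* Take $\Delta=\Delta_0$, $\phi_i=1+\deg_i$ and $\Gamma(f)=f^\top(\Psi-I)f$. By the proof of Proposition 2,
$$\Gamma(\phi)\ge2an,\qquad a=\frac{\alpha(1-\alpha)\gamma}{2\Delta^2}.$$
For every $\zeta>0$ there is an $r$ such that any planar graph can be split into components of size at most $r$ by deleting at most $\zeta n$ nodes (Lipton and Tarjan, 1980). Set $\phi$ to zero within distance $K$ of the deleted nodes. This affects at most $\zeta(\Delta+1)^Kn$ entries. By (4), the row and column sums of $\Psi$ are at most $\Delta$, so for small $\zeta$ the value of $\Gamma$ changes by at most $an$.

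The resulting vector is a sum of pieces $\phi_j$, one for each component. Their supports have sizes $n_j\le r$ and are at mutual distance greater than $K$. Thus $\sum_j\Gamma(\phi_j)\ge an$, while $\Gamma(\phi_j)\le Cn_j$ for a constant $C=C(\Delta)$. The nonzero pieces with $\Gamma(\phi_j)\ge an_j/2$ therefore cover at least $an/(2C)$ nodes, and there are at least $an/(2Cr)$ of them. Each satisfies
$$\phi_j^\top S\phi_j\ge\beta\Big(1+\frac a{2(\Delta+1)^2}\Big)\|\phi_j\|^2.$$
Choose $\beta_0<1$ so that this factor exceeds one.

*Sparse random graphs.* Consider the rooted tree formed by a path of $K+1$ edges from the root to a hub with $r$ leaves. With probability tending to one, the giant component contains linearly many copies of this tree that are attached to the rest only at their root. This follows from the local convergence in probability of the giant component to the Poisson branching tree conditioned on survival (van der Hofstad, 2024, Chapter 2). In that tree, the starting node is the hub of such a copy with positive probability.

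Take $\Delta=r+1$. The hub and leaves of each copy lie in $V_\Delta$, and those of different copies are at distance greater than $K$. Let $\phi$ equal $\sqrt r$ at the hub and $1$ at its leaves. The entry of $A$ in a leaf's row and the hub's column is at least $\beta\alpha(1-\alpha)$. Hence
$$\frac{\phi^\top S\phi}{\|\phi\|^2}\ge\frac{\beta\alpha(1-\alpha)\sqrt r}{2},$$
which exceeds $2$ when $r$ is a large enough constant. ∎
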